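# HOW MUCH CAN GROUPING SLOW THE BACKFITTING ALGORITHM?

Claude

*Autonomous unpublished manuscript*

## Abstract

Backfitting can update the $m$ components of an additive model one at a time, or it can estimate groups of consecutive components jointly. We determine, up to absolute constants, how much grouping can increase the worst-case number of cycles needed to halve the error. Suppose that the original algorithm needs at most $t$ cycles, where $t$ exceeds an absolute constant, and that $g\ge1$ disjoint adjacent pairs are merged. The worst case for the grouped algorithm is of order $t\min(t,m)$ if the penalized least squares solution is unique, and of order $t\min(gt,m^2)$ if concurvity is allowed. In particular, merging a single pair can square the number of cycles. For $k$ groups whose sizes differ by at most a factor of two, the largest slowdown factor is of order $m$ in the first case and $km$ in the second. For groups of arbitrary sizes, with concurvity allowed, it is of the order of the Poincaré constant of a weighted cycle.

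*Mathematics subject classification*: 62G08, 65F10, 47A12.

*Keywords and phrases*: Additive model, alternating projection, block Gauss–Seidel, composite component, concurvity, Gibbs sampler, penalized least squares.

## 1. Introduction

Suppose that we observe

$$y(i)=\sum_{j=1}^m\gamma_{ij}(f_j)+e(i)\qquad(i=1,\dots,n),\tag{1.1}$$

where the $f_j$ are unknown functions, the $\gamma_{ij}$ are linear functionals and $e(i)$ is noise. Backfitting minimizes a penalized sum of squares over $f_1,\dots,f_m$ in turn and repeats this cycle. Buja, Hastie and Tibshirani (1989) studied its convergence. Ansley and Kohn (1994) derived convergence from Halperin's (1962) theorem on products of projections, allowing for concurvity, that is, for multiple solutions. One purpose of their general functionals was to let several components be merged and estimated jointly. They remarked that this is sometimes faster, and recommended it for the trend and seasonal components of a time series.

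This paper asks how much slower it can be. Let $\tau$ be the number of cycles that halves the error from every starting point. Let $\tau'$ be the same number after the components have been divided into $k$ groups of consecutive components. Call the grouping *balanced* if no group is more than twice as large as another. Up to absolute constants, and for $t$ above an absolute constant, our answers are as follows.

| | Unique solution | Concurvity allowed |
|---|---|---|
| Largest $\tau'$ given $\tau\le t$, when $g\ge1$ disjoint adjacent pairs are merged | $t\min(t,m)$ | $t\min(gt,m^2)$ |
| Largest $\tau'/\tau$ for a balanced grouping | $m$ | $km$ |

Thus, even when the solution is unique, merging two neighbours can raise the number of cycles from order $m$ to order $m^2$. The loss persists in the asymptotic rate, and it occurs for additive cubic splines.

It is known that grouping need not help. It cannot worsen the asymptotic rate when the normal equations have a Stieltjes matrix (Varga, 1962). However, Liu, Wong and Kong (1994) and Roberts and Sahu (1997) gave Gaussian Gibbs samplers, and hence Gauss–Seidel iterations, for which it does. Mak and Hobert (2026) proved that grouping cannot destroy a spectral gap.

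The closest quantitative results are those of Gaitonde and Mossel (2024, Theorems 1.3 and 1.4). They compare a product of projections with the average of its factors, and with a longer product containing it. Their arguments, with an inequality of Gao (2015), yield bounds of order $km\tau$ and $g\tau^2$ for $\tau'$, where $g$ counts the groups with more than one member. We claim no novelty for these two bounds. To our knowledge the matching lower bounds are new, as are the smaller upper bounds for a unique solution and the bound by a Poincaré constant.

The slowdown has a geometric cause. A cycle can turn the error through a small angle $\eta$, almost without loss, towards a direction in which it is gradually removed. Then about $1/\eta$ cycles suffice. A joint minimization can remove the turned part as soon as it appears, so that the error never leaves its original direction and loses only a fraction of order $\eta^2$ per cycle. These two ideas are familiar in physics as the geometric phase (Samuel and Bhandari, 1988) and the Zeno effect (Misra and Sudarshan, 1977). The work lies in producing the turn with few components and without creating other slowly decaying errors.

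We use the following result.

THEOREM 1.1. (Crouzeix and Palencia, 2017) *If $R$ is a bounded operator on a complex Hilbert space and $\psi$ is a polynomial, then*
$$\|\psi(R)\|\le(1+\sqrt2)\sup_{\|x\|=1}|\psi(\langle Rx,x\rangle)|.$$

Section 2 treats a unique solution and Section 3 allows concurvity. The extremal models are constructed in the appendix. We write $a\lesssim b$, or $a=O(b)$, for an inequality with an absolute constant, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. Nondegenerate Case

We begin with a structure common to both cases. Let $F_j$ be a real linear space with a quadratic penalty $\|f_j\|_{0j}^2$, and put $\gamma_i(f)=\sum_j\gamma_{ij}(f_j)$. The criterion is

$$\sum_{i=1}^n\{y(i)-\gamma_i(f)\}^2+\sum_{j=1}^m\|f_j\|_{0j}^2.\tag{2.1}$$

As in Ansley and Kohn (1994), we make the following assumption throughout.

ASSUMPTION 2.1. Each $F_j$ is a Hilbert space with squared norm $\sum_i\gamma_{ij}(f_j)^2+\|f_j\|_{0j}^2$.

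Give $F_1\times\dots\times F_m$ the squared seminorm $\|f\|^2=\sum_i\gamma_i(f)^2+\sum_j\|f_j\|_{0j}^2$, and let $H$ be its quotient by the null elements. If $\hat f$ minimizes (2.1), then the criterion at $f$ exceeds its minimum by $\|f-\hat f\|^2$. We call $f-\hat f\in H$ the *error*.

Let $V_j$ be the image of $F_j$ in $H$, let $Q_j$ be the orthogonal projection onto $V_j$, and put $T_j=I-Q_j$. Updating the $j$th component applies $T_j$ to the error, so a cycle applies $T=T_m\cdots T_1$. The elements of $F_j$ annihilated by all the $\gamma_{ij}$ form a closed subspace of finite codimension, orthogonal to every other $V_l$. Apart from these subspaces, which are removed in one cycle, the problem is finite dimensional. Hence all sums of the $V_j$ are complete and $\|T\|<1$.

The model is *nondegenerate* if $H=V_1+\dots+V_m$ is a direct sum, or equivalently if (2.1) has a unique minimizer. A *regression model* is one with $F_j=\mathbb R$ and no penalties. Each $V_j$ is then spanned by a nonzero regressor in $\mathbb R^n$, and nondegeneracy means that the regressors are linearly independent.

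A *grouping* divides $1,\dots,m$ into consecutive intervals $G_1,\dots,G_k$, with $2\le k<m$. A group with more than one member is *composite*. Let $g$ be the number of composite groups and $b$ the largest group size. Put $W_i=\sum_{j\in G_i}V_j$, and let $P_i$ project onto $W_i^\perp$. A cycle of the grouped algorithm applies $T'=P_k\cdots P_1$. Define

$$\tau=\min\{N\ge1:\|T^N\|\le\tfrac12\},\qquad\tau'=\min\{N\ge1:\|T'^N\|\le\tfrac12\}.$$

With $\rho$ denoting spectral radius, we have

$$\rho(T)\le2^{-1/\tau},\qquad\tau'\ge\frac1{2\{1-\rho(T')\}}.\tag{2.2}$$

Starting the cycle at a different group changes $\tau$ and $\tau'$ by at most one, and leaves the spectral radii unchanged.

If $x_0,\dots,x_\ell$ arise by successive orthogonal projections and $d_i=x_{i-1}-x_i$, then $d_i\perp x_i$ and

$$\|x_0\|^2-\|x_\ell\|^2=\sum_i\|d_i\|^2.\tag{2.3}$$

The next two lemmas do not require nondegeneracy. In the first, Part (i) follows Gao (2015), and estimates like Part (ii) are given by Badea and Seifert (2016) and Swartworth *et al.* (2023).

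LEMMA 2.1.

(i) *Put $\lambda=3/(16\tau)$. Then $\sum_j\|Q_jx\|^2\ge\lambda\|x\|^2$ for all $x\in H$.*

(ii) *If $R$ is a product of $\ell$ orthogonal projections, then $\|R^N(I-R)\|\le(\ell+1)/N$.*

PROOF. For (i), run $\tau$ cycles from $x$ and put $\delta=\|x\|^2-\|T^\tau x\|^2\ge\frac34\|x\|^2$. Each $d_i$ lies in the subspace being updated, so (2.3) gives

$$\delta\le2\langle x-T^\tau x,x\rangle=2\sum_i\langle d_i,x\rangle\le2\delta^{1/2}\Big(\tau\sum_j\|Q_jx\|^2\Big)^{1/2}.$$

For (ii), complexify the space and put $z=\langle Rx,x\rangle$ with $\|x\|=1$. Then $1-z=\sum_i\langle d_i,x-x_i\rangle=\sum_{l\le i}\langle d_i,d_l\rangle$. Hence

$$|1-z|\le\tfrac12(\ell+1)(1-\|Rx\|^2)\le(\ell+1)(1-|z|).$$

It follows that $|z^N(1-z)|\le(\ell+1)/(eN)$, and Theorem 1.1 applies. ∎

Let $R_i$ be the ordered product of the $T_j$ with $j\in G_i$. It is the identity on $W_i^\perp$ and maps $W_i$ into itself. Let $q$ be the largest of the norms $\|R_i|_{W_i}\|$.

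LEMMA 2.2. *We have $\tau'\lesssim g\tau^2$. If $q<1$, we also have $\tau'\lesssim\tau/(1-q^2)$.*

PROOF. Run both algorithms for $\tau$ cycles from a unit vector $x$. Let $x_i$ and $\tilde x_i$ be the grouped and ungrouped errors after $i$ groups have been visited, extending $P_i,R_i,W_i$ periodically. Put $d_i=x_{i-1}-x_i\in W_i$, $w_i=\tilde x_i-x_i$ and $\delta=1-\|T'^\tau x\|^2=\sum\|d_i\|^2$. Since $R_ix_i=x_i$,

$$w_i=R_i(w_{i-1}+d_i),\qquad w_0=0.\tag{2.4}$$

For a group with one member, $R_id_i=0$. There are $g\tau$ other steps, so $\|w_{k\tau}\|^2\le g\tau\delta$. Also

$$\|w_i\|^2\le\|P_iw_{i-1}\|^2+q^2\{\|(I-P_i)w_{i-1}\|+\|d_i\|\}^2\le\|w_{i-1}\|^2+\frac{q^2}{1-q^2}\|d_i\|^2.$$

Thus $\|w_{k\tau}\|^2\le a\delta$, both for $a=g\tau$ and for $a=q^2/(1-q^2)$. Therefore

$$1-\delta\le\|T'^\tau x\|\le\tfrac12+(a\delta)^{1/2}\le\tfrac34+a\delta.$$

Hence $\|T'^\tau\|^2\le1-1/\{4(1+a)\}$, which gives $\tau'\lesssim(1+a)\tau$. ∎

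THEOREM 2.1. *For every nondegenerate model and every grouping,*
$$\tau'\lesssim\tau\min(g\tau,\ b^2\tau,\ kb).$$

PROOF. The first bound is in Lemma 2.2. Let $B(u_1,\dots,u_m)=\sum u_j$, defined on the external orthogonal sum of the $V_j$, and put $A=B^*B$. By nondegeneracy $B$ is invertible. Since $BB^*=\sum Q_j\ge\lambda I$, we have $A\ge\lambda I$.

The diagonal block of $A$ belonging to $G_i$ has the same lower bound. Hence a unit vector $x\in W_i$ satisfies $\sum_{j\in G_i}\|Q_jx\|^2\ge\lambda$. In computing $R_ix$ we meet a vector orthogonal to $V_j$ for each $j\in G_i$. By (2.3), its squared distance from $x$ is at most $b(1-\|R_ix\|^2)$, and this quantity therefore bounds $\|Q_jx\|^2$. Thus $1-q^2\ge\lambda/b^2$, and Lemma 2.2 gives the second bound.

For the third bound, let $M$ be the block lower triangular part of $A$, including the diagonal, with respect to the components. Let $M'$ be the corresponding part with respect to the groups. The corrections $u$ made in an ungrouped cycle from $x$ satisfy $Mu=B^*x$, so $I-T=BM^{-1}B^*$. The grouped cycle is similar, and therefore

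$$(I-T)^{-1}=(B^*)^{-1}MB^{-1},\qquad(I-T')^{-1}=(B^*)^{-1}M'B^{-1}.\tag{2.5}$$

The blocks of $M'-M$ have norm at most one and lie within groups, so $\|M'-M\|\le b$. Also $\|(I-T)^{-1}\|\le\sum_{N\ge0}\|T^N\|\le2\tau$. Consequently $\|(I-T')^{-1}\|\le2\tau+b/\lambda\lesssim b\tau$. Lemma 2.1(ii) now gives

$$\|T'^N\|\le\|T'^N(I-T')\|\,\|(I-T')^{-1}\|\lesssim kb\tau/N.\qquad∎$$

The following two theorems are proved in the appendix.

THEOREM 2.2. *For every grouping and every $t\ge1$ there is a nondegenerate regression model with*
$$\tau\lesssim t,\qquad1-\rho(T')\lesssim\frac1{t\min(t,k)}.$$

THEOREM 2.3. *For every balanced grouping, the supremum of $\tau'/\tau$ over nondegenerate models is of order $m$. The same is true over nondegenerate regression models.*

When $b=2$ we have $k\asymp m$. Theorems 2.1 and 2.2, with (2.2), then give the following.

COROLLARY 2.1. *Suppose that one or more disjoint adjacent pairs are merged, and that $t$ exceeds an absolute constant. The largest value of $\tau'$ over nondegenerate models with $\tau\le t$ is of order $t\min(t,m)$.*

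For larger groups, Theorem 2.3 gives the worst ratio but not its dependence on $\tau$. For unbalanced groupings our bounds on the worst nondegenerate ratio, of orders $k$ and $kb$, need not agree. We leave these two points open.

EXAMPLE 2.1. Additive cubic splines. Take any nondegenerate regression model, and embed its regressors isometrically in the vectors of $\mathbb R^{m+1}$ whose entries sum to zero. Use them as covariates. Fit cubic smoothing splines, each constrained to sum to zero over the design, and let the penalty weights tend to infinity. The smoother matrix $S_j$ tends to the projection onto the $j$th regressor.

If $\Gamma_j:F_j\to\mathbb R^{m+1}$ is evaluation at the design points, then $S_j=\Gamma_j\Gamma_j^*$. The operator $A$ has identity diagonal blocks and off-diagonal blocks $\Gamma_j^*\Gamma_l$. By polar decomposition we may replace the latter by $S_j^{1/2}S_l^{1/2}$, apart from an identity summand of $A$. So $A$ tends to the Gram matrix of the normalized regressors, again with an identity summand. By (2.5), the norms of powers and the spectral radii of $T$ and $T'$ converge. The lower bounds in Theorems 2.2 and 2.3 therefore hold for additive cubic splines with sufficiently heavy penalties.

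EXAMPLE 2.2. Gibbs sampling. Merge only the first two components and take $t=m$ in Theorem 2.2. Consider the Gaussian distribution whose precision matrix is the Gram matrix of the regressors. The convergence rates of its single-site and blocked deterministic-scan Gibbs samplers are $\rho(T)$ and $\rho(T')$ (Roberts and Sahu, 1997). Blocking two coordinates thus takes the spectral gap from at least order $1/m$ to at most order $1/m^2$. This happens even though $T'=TP_1$, so that $\|T'\|\le\|T\|$.

## 3. Degenerate Case

We now drop the requirement that the solution be unique. The error is still measured in $H$, so its squared norm is the excess of the criterion over its minimum. Formula (2.5) is no longer available, and the slowdown can be larger.

Read component indices modulo $m$ and write $\Delta\phi_j=\phi_j-\phi_{j-1}$. Let $p$ be the least constant such that

$$\sum_{j=1}^m(\phi_j-\bar\phi)^2\le p\sum_{j=1}^m(\Delta\phi_j)^2\tag{3.1}$$

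for every real sequence $\phi$ that is constant on each group, where $\bar\phi$ is its mean. This is the Poincaré constant of a cycle of length $k$ whose vertices are weighted by the group sizes. Applying (3.1) to coordinates extends it to sequences in a Hilbert space.

The indicator of a group shows that $p\ge1/4$, and the Cauchy–Schwarz inequality gives $p\le km$. The sequence equal to $\cos(2\pi i/k)$ on $G_i$ gives $p\ge\min_i|G_i|/\{4\sin^2(\pi/k)\}$. Hence

$$p\asymp km\quad\text{for balanced groupings.}\tag{3.2}$$

THEOREM 3.1. *For every model and every grouping, $\tau'\lesssim\tau\min(g\tau,p)$.*

PROOF. By Lemma 2.2 it remains to show that $\tau'\lesssim p\tau$. Run two grouped cycles from a unit vector $x_0$, obtaining $x_1,\dots,x_{2k}$. Put $d_i=x_{i-1}-x_i$ and $\delta=1-\|x_{2k}\|^2$. We turn this path into a closed one by defining

$$z_i=\frac ik\,x_i+\Big(1-\frac ik\Big)x_{i+k}\qquad(i=0,\dots,k).$$

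Then $z_0=z_k=x_k$, and $z_i\perp W_i$ for $i\ge1$. Moreover

$$z_{i-1}-z_i=\Big\{\frac ik\,d_i+\Big(1-\frac ik\Big)d_{i+k}\Big\}+\frac{x_{i+k-1}-x_{i-1}}k.$$

By (2.3), each of the two terms on the right has sum of squared norms at most $\delta$. So $\sum\|z_i-z_{i-1}\|^2\le4\delta$. With $\bar z=m^{-1}\sum|G_i|z_i$, Lemma 2.1(i) and (3.1) give

$$\lambda\|\bar z\|^2\le\sum_j\|Q_j\bar z\|^2\le\sum_i|G_i|\,\|\bar z-z_i\|^2\le4p\delta.$$

Therefore $1-\delta\le\|x_k\|^2\le(\|\bar z\|+\|z_k-\bar z\|)^2\le16p\delta/\lambda$. Thus $1-\|T'^2\|^2\gtrsim1/(p\tau)$, as required. ∎

Three observations are enough to attain this bound. The proof is given in the appendix.

THEOREM 3.2. *Fix a grouping and $t\ge1$. Suppose either that the grouping is balanced or that $t\ge m$. Then there is a regression model with $n=3$ for which*
$$\tau\lesssim t,\qquad1-\rho(T')\lesssim\frac1{t\min(gt,p)}.$$

Combining the two theorems with (2.2) and (3.2), we obtain the following.

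COROLLARY 3.1.

(i) *For every grouping, the supremum of $\tau'/\tau$ over all models is of order $p$.*

(ii) *For every balanced grouping and every $t$ above an absolute constant, the largest value of $\tau'$ over models with $\tau\le t$ is of order $t\min(gt,km)$.*

For example, merging $m/2$ pairs can turn a bounded number of cycles into order $m$ cycles. By Corollary 2.1 this is impossible when the solution is unique.

The proof of Theorem 3.1 uses only Hilbert space geometry, with closures of sums taken where necessary. It therefore applies to any deterministic-scan Gibbs sampler with finite $\tau$, acting on square integrable functions of mean zero.

The harm done by a few composite groups can be avoided by following each forward cycle with a backward one. The resulting iterations are $T^*T$ and $T'^*T'$, with rates $\|T\|^2$ and $\|T'\|^2$. Our last result shows that merging one pair can at most halve their spectral gap.

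PROPOSITION 3.1. *For every model and every grouping, $1-\|T\|^2\le(g+1)(1-\|T'\|^2)$.*

PROOF. Use the notation of (2.4) for one cycle, and put $D_i=(I-R_i^*R_i)^{1/2}$. Since $D_ix_i=0$,

$$\|x\|^2-\|Tx\|^2=\sum_{i=1}^k\|D_i(w_{i-1}+d_i)\|^2.$$

By (2.4), the vector with entries $D_i(w_{i-1}+d_i)$ is linear in $(d_1,\dots,d_k)$. The contribution of a single $d_l$ has norm at most $\|d_l\|$, because its squared entries telescope. If $G_l$ has one member, this contribution is confined to position $l$. The norm of the whole vector is therefore at most

$$\sum_{|G_l|>1}\|d_l\|+\Big(\sum_{|G_l|=1}\|d_l\|^2\Big)^{1/2}\le\{(g+1)(\|x\|^2-\|T'x\|^2)\}^{1/2}.$$

Square and take the infimum over unit vectors $x$. ∎

## Appendix: Proofs

We prove Theorems 2.2, 2.3 and 3.2. In two of the proofs, bounded values of a parameter are covered by an *elementary model*. It has two unit regressors in different groups, at an angle whose squared sine is $1/t$. The other regressors are orthogonal to both, and are either mutually orthogonal or all equal. In this model $T'=T$, $\tau\lesssim t$ and $1-\rho(T')=1/t$.

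We also use complex regressors. A complex regressor $v\in\mathbb C^r=\mathbb R^{2r}$ stands for the two orthogonal real regressors $v$ and $\mathrm iv$. Updating these in succession projects onto the complex orthogonal complement of $v$.

LEMMA A.1. *Let $\mathcal K$ be a compact set of square matrices whose eigenvalues have positive real parts. There are constants $h_0,C_0>0$ with the following property. If $0<h\le h_0$ and $\operatorname{dist}(E,\mathcal K)\le h_0$, then $\|(I-hE)^N\|\le1/4$ for some $N\le C_0/h$.*

PROOF. On a small compact neighbourhood of $\mathcal K$, the matrices $e^{-sE}$ tend uniformly to zero as $s\to\infty$. Fix $s$ so that their norms are at most $1/8$. As $h\to0$, $(I-hE)^{\lceil s/h\rceil}\to e^{-sE}$ uniformly on that neighbourhood. ∎

The next lemma constructs independent regressors that turn one direction almost without loss, while the errors transverse to it decay in order $r$ cycles.

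LEMMA A.2. *There are absolute constants $\eta_0,c>0$ such that the following holds for all integers $r\ge4$ and all $0<\eta\le\eta_0$. There is a basis $v_1,\dots,v_r$ of $\mathbb C^r$ whose backfitting cycle $C$ has a unit eigenvector $x$, with eigenvalue $\mu$, such that*

$$\mu=1+2\pi\mathrm i\eta+O(\eta^2+\eta/r),\qquad1-|\mu|^2\lesssim\eta/r,\qquad\|(I-xx^*)C^2\|\le1-c/r.$$

PROOF. Index the coordinates by the integers $-r/2<\nu\le r/2$. Put $\zeta=e^{2\pi\mathrm i/r}$ and $U=\operatorname{diag}(\zeta^\nu)$. Let $x$ be the unit vector with positive coordinates satisfying

$$x(1)^2=2\eta,\qquad x(\nu)^2=\eta/\nu^4\quad(\nu\ne0,1).$$

Put $\xi=\langle Ux,x\rangle$. Then $\operatorname{Im}\xi=\eta\sin(2\pi/r)$ and $1-\operatorname{Re}\xi\asymp\eta/r^2$. For small $\eta_0$ it follows that

$$1-|\xi|^2\asymp\eta/r^2,\qquad|\zeta^\nu-\xi|\asymp|\nu|/r\quad(\nu\ne0).$$

Define the unit vectors

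$$v=\frac{Ux-\xi x}{(1-|\xi|^2)^{1/2}},\qquad v_j=U^{-j}v.$$

We have $|v(\nu)|^2\asymp\nu^{-2}$ for $\nu\ne0$, and $v(0)\ne0$ because $\xi\ne1$. Since $U$ has distinct eigenvalues, $v_1,\dots,v_r$ is a basis.

Put $P=I-vv^*$. The projection onto $v_j^\perp$ is $U^{-j}PU^j$, and $U^r=I$, so $C=(PU)^r$. As $v\perp x$, we have $PUx=\xi x$. Thus $\mu=\xi^r$, and the first two estimates follow.

For the third, put $s_j=v_{j+1}-v_j$. Parseval's identity gives, for every $z\in\mathbb C^r$,

$$\sum_{j=1}^r|\langle z,s_j\rangle|^2=r\sum_\nu|\zeta^\nu-1|^2|v(\nu)|^2|z(\nu)|^2\asymp\frac1r\sum_{\nu\ne0}|z(\nu)|^2.\tag{A.1}$$

In particular $\sum_{l,j=1}^r|\langle v_l,s_j\rangle|^2\lesssim1$.

Take $z_0$ with $z_0(0)=0$ and perform $r+1$ updates $z_j=z_{j-1}-a_jv_j$, where $a_j=\langle z_{j-1},v_j\rangle$. Since $z_j\perp v_j$, we have $\langle z_j,s_j\rangle=a_{j+1}$. Hence

$$\langle z_0,s_j\rangle=a_{j+1}+\sum_{l\le j}a_l\langle v_l,s_j\rangle\qquad(j=1,\dots,r).$$

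Using (A.1), the Cauchy–Schwarz inequality and (2.3), we obtain

$$\frac{\|z_0\|^2}r\lesssim\sum_{j=1}^{r+1}|a_j|^2\le\|z_0\|^2-\|C^2z_0\|^2.$$

This holds on a hyperplane, so the second singular value of $C^2$ is at most $1-c_1/r$, for an absolute $c_1>0$. The first is at most one.

For a unit vector $z\perp x$, the square root of the Gram determinant of $C^2x$ and $C^2z$ equals $|\mu|^2\|(I-xx^*)C^2z\|$. It cannot exceed the product of the two largest singular values. Also $(I-xx^*)C^2x=0$. Therefore

$$\|(I-xx^*)C^2\|\le\frac{1-c_1/r}{|\mu|^2}\le1-\frac{c_1}{2r}$$

when $\eta_0$ is small enough. ∎

PROOF OF THEOREM 2.2. If $\min(t,k)$ is bounded by an absolute constant, use the elementary model with independent regressors. Otherwise put $\eta=1/t$ and $r=\lfloor\min\{t,(k-1)/2\}\rfloor$. We may assume that $\eta$ and $1/r$ are smaller than any prescribed absolute constant.

Take $C$ and $x$ from Lemma A.2. Adjoin to the real space $\mathbb C^r$ two further orthonormal vectors $e$ and $h$, on which $C$ acts as the identity. Put $w=(x+e)/\sqrt2$.

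Start the cycle at a composite group, and give its first two members the regressors

$$h,\qquad(1-\eta)^{1/2}h+\eta^{1/2}w.$$

Assign the $2r$ real regressors of Lemma A.2, in order, one to each of the next $2r$ groups. Give every remaining component a new orthogonal direction. These directions are removed in one cycle and can be ignored. The regressors are linearly independent.

*The ungrouped cycle.* We have $T=CT_2T_1$, and $T_1$ commutes with $C$. On $h^\perp$, $T_1T_2T_1=I-\eta ww^*$. Hence $T^{N+1}=CT_2\tilde C^NT_1$, where $\tilde C=C(I-\eta ww^*)$ acts on $h^\perp$.

The three dimensional real space $K=\mathbb Cx\oplus\mathbb Re$ is invariant under $C$ and $\tilde C$. Let $\Omega$ act on $K$ as multiplication by $\mathrm i$ on $\mathbb Cx$ and as zero on $e$. Then

$$\tilde C|_K=I-\eta\{E+O(\eta+1/r)\},\qquad E=ww^*-2\pi\Omega.$$

In an orthonormal basis $x,\mathrm ix,e$, the matrix $E$ is fixed. Its eigenvalues have positive real parts. Indeed, on the complexification of $K$ we have $\operatorname{Re}\langle Ez,z\rangle=|\langle z,w\rangle|^2$. An eigenvalue with nonpositive real part would therefore give an eigenvector of $\Omega$ orthogonal to $w$, and there is none.

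Let $\Pi_K$ project onto $K$. Since $w\in K$, we have $(I-\Pi_K)\tilde C^N=\{(I-\Pi_K)C\}^N$. By Lemmas A.1 and A.2, some $N\lesssim1/\eta+r\lesssim t$ satisfies both

$$\|\tilde C^N|_K\|\le\tfrac14,\qquad\|(I-\Pi_K)\tilde C^N\|\le\tfrac14.$$

As $\tilde C$ is a contraction, $\|\tilde C^{2N}\|\le1/2$. Thus $\tau\lesssim t$.

*The grouped cycle.* The first two regressors span the same plane as $h$ and $w$, so $T'=C(I-ww^*)$ on $h^\perp$. This has the same spectral radius as $(I-ww^*)C$, which leaves the plane $K\cap w^\perp$ invariant. For a unit vector $z$ in that plane,

$$\|(I-ww^*)Cz\|^2=\|Cz\|^2-\langle Cz-z,w\rangle^2\ge|\mu|^2-|1-\mu|^2\ge1-O(\eta/r+\eta^2).$$

Iterating gives $1-\rho(T')\lesssim\eta/r+\eta^2\lesssim1/\{t\min(t,k)\}$. ∎

PROOF OF THEOREM 2.3. The upper bound follows from Theorem 2.1, because $kb\le2m$. If some group has fewer than $12$ members, then $m\asymp k$, and Theorem 2.2 with $t=k$ gives the lower bound.

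Otherwise put $s=\lfloor\min_i|G_i|/4\rfloor\ge3$. We use $2s$ complex regressors in each group, and give any remaining components new orthogonal directions.

For a complex vector $z$, write $J(z)=\sum_{l\le j}z_l\bar z_j$. If its entries sum to zero, then $\operatorname{Re}J(z)=\|z\|^2/2$. Define $z\in\mathbb C^{2sk}$ as follows. In the $i$th group, the first $s$ entries equal $d_i/s$, where $d_i=e^{2\pi\mathrm ii/k}$. The other $s$ entries are $he^{-2\pi\mathrm il/s}$, $l=1,\dots,s$, where

$$h^2=\frac{\cot(\pi/k)}{s\cot(\pi/s)}\lesssim\frac k{s^2}.$$

The group totals are the $d_i$, which sum to zero. Summing geometric series gives

$$J(d)=\frac k2\{1-\mathrm i\cot(\pi/k)\},\qquad\operatorname{Im}J(z)=\operatorname{Im}J(d)+\frac{ksh^2}2\cot(\pi/s)=0.$$

Hence $J(z)=\frac12(k/s+ksh^2)\lesssim k^2/s$.

Let $\Pi$ project onto $\mathbb Cz$, let $\mathbf1$ be the vector of ones, and put

$$A_\varepsilon=\mathbf1\mathbf1^*+\varepsilon^{1/2}(I-\Pi)+\varepsilon\Pi.$$

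Take the columns of $A_\varepsilon^{1/2}$ as the regressors. Since $z\perp\mathbf1$, we have $\varepsilon^{1/2}A_\varepsilon^{-1/2}\to\Pi$ as $\varepsilon\to0$. Formula (2.5) holds with $B=A_\varepsilon^{1/2}$, and $M,M'$ tend to the corresponding triangular parts of $\mathbf1\mathbf1^*$. Therefore

$$\varepsilon(I-T)^{-1}\to\frac{J(z)}{\|z\|^2}\,\Pi,\qquad\varepsilon(I-T')^{-1}\to\frac{J(d)}{\|z\|^2}\,\Pi.\tag{A.2}$$

Let $R$ be either cycle, and write its limit in (A.2) as $X_\varepsilon=\varepsilon(I-R)^{-1}\to a\Pi$, where $\operatorname{Re}a>0$. The matrix $X_\varepsilon$ has a simple eigenvalue $a_\varepsilon\to a$ with spectral projection $\Pi_\varepsilon\to\Pi$, and $X_\varepsilon(I-\Pi_\varepsilon)\to0$. Now

$$R^N=(1-\varepsilon/a_\varepsilon)^N\Pi_\varepsilon+\varepsilon^{-1}R^N(I-R)X_\varepsilon(I-\Pi_\varepsilon).$$

If $\varepsilon N\to\sigma>0$, the last term tends to zero by Lemma 2.1(ii), so $\|R^N\|\to\exp\{-\sigma\operatorname{Re}(1/a)\}$. Since $\|R^N\|$ is nonincreasing in $N$, $\varepsilon$ times the halving time of $R$ tends to $(\log2)/\operatorname{Re}(1/a)$. Consequently

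$$\frac{\tau'}\tau\to\frac{|J(d)|^2}{J(z)\operatorname{Re}J(d)}=\frac k{2J(z)\sin^2(\pi/k)}\gtrsim ks\gtrsim m.\qquad∎$$

PROOF OF THEOREM 3.2. Increasing $t$ if necessary, we may assume that $\omega=1/t$ is below any prescribed absolute constant. Put $L=\min(gt,p)$. If $L$ is bounded by an absolute constant, use the elementary model in $\mathbb R^3$. We may therefore also assume that $L$ is large. All sequences below are indexed modulo $m$.

*The construction.* Choose $\phi$ constant on groups and nowhere zero, with

$$\sum\phi_j=0,\qquad\sum\phi_j^2=1,\qquad\sum(\Delta\phi_j)^2\le2/p.$$

A small perturbation of an extremal sequence in (3.1) has these properties. Let $j_0$ be the second member of some composite group, and put $\kappa=\min(\omega^{1/2},m^{-1/2})$. For $j=1,\dots,m$ define

$$\alpha_j=\frac\omega\kappa\,\phi_j,\qquad\beta_j=-\kappa\sum_{l=1}^{j-1}\phi_l+\omega^{1/2}1_{\{j=j_0\}}.$$

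Then $|\beta_j|\le2$, and $\beta$ differs at the first two members of every composite group. Summation by parts, with $\Delta\alpha_{j_0}=0$, gives the first of the relations

$$\sum\beta_j\Delta\alpha_j=\omega,\qquad\sum(\Delta\beta_j)^2\asymp\omega.\tag{A.3}$$

The second holds because the increments of the two terms defining $\beta$ have Euclidean norms $\kappa\le\omega^{1/2}$ and $(2\omega)^{1/2}$.

Put $\varepsilon=\sum(\Delta\alpha_j)^2$. If $t\ge m$, then $\varepsilon\le2\omega/p$. If $t<m$, the grouping is balanced, and (3.2) gives $\varepsilon\le2m\omega^2/p\lesssim\omega^2/k$. In both cases

$$\varepsilon\lesssim\omega/L,\qquad\sum|\Delta\alpha_j|\le(k\varepsilon)^{1/2}\lesssim1.\tag{A.4}$$

Let $c_j=\omega/g$ if $j$ is the first member of a composite group, and $c_j=0$ otherwise. Define $\theta$ by $\theta_0=0$ and

$$\Delta\theta_j=c_j-\beta_j\Delta\alpha_j.$$

By (A.3) this sequence is periodic, and it is constant on groups. By (A.4), $\alpha_j$ and $\theta_j$ are bounded by absolute constants. Put

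$$x_j=(1,\theta_j,\alpha_j),\qquad e_j=(-\theta_j-\alpha_j\beta_j,\ 1,\ \beta_j).$$

These vectors are orthogonal, and their norms lie between one and an absolute constant. Write $\hat x_j,\hat e_j$ for their normalizations. Choose the $j$th regressor normal to both, so that $T_j$ projects onto their plane. Direct calculation gives

$$\langle x_{j-1},e_j\rangle=-c_j,\qquad\langle x_j,e_{j-1}\rangle=c_j-\Delta\alpha_j\Delta\beta_j,\tag{A.5}$$

and $\Delta e_j=(-c_j-\alpha_{j-1}\Delta\beta_j,\,0,\,\Delta\beta_j)$.

Normalization does not increase distances between vectors of norm at least one. Also $\beta_j$ is the ratio of the last two coordinates of $\hat e_j$, with denominator bounded below, so $|\Delta\beta_j|\lesssim\|\Delta\hat e_j\|$. Since $\sum c_j^2=\omega^2/g\le\omega/L$, (A.3) and (A.4) imply

$$\sum\|\Delta\hat x_j\|^2\lesssim\omega/L,\qquad\sum\|\Delta\hat e_j\|^2\asymp\omega.\tag{A.6}$$

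*The ungrouped cycle.* Regard $T_j$ as a map from the $(j-1)$th plane to the $j$th, in the orthonormal bases $(\hat x_{j-1},\hat e_{j-1})$ and $(\hat x_j,\hat e_j)$. By (A.5) its matrix is $I-E_j$, where

$$E_j=\begin{pmatrix}\frac12\|\Delta\hat x_j\|^2&-\dfrac{c_j-\Delta\alpha_j\Delta\beta_j}{\|x_j\|\,\|e_{j-1}\|}\\[3mm]\dfrac{c_j}{\|x_{j-1}\|\,\|e_j\|}&\frac12\|\Delta\hat e_j\|^2\end{pmatrix}.$$

We have $\sum c_j=\omega$ and $\sum|\Delta\alpha_j\Delta\beta_j|\lesssim\omega/L^{1/2}$. Hence $\sum\|E_j\|\lesssim\omega$, and the restriction of $T$ to the last plane is $I-\omega\{E+O(\omega)\}$, with $E=\omega^{-1}\sum E_j$. Because $L$ is large, the entries of $E$ satisfy

$$0\le E(1,1)\lesssim1,\qquad-E(1,2)\asymp E(2,1)\asymp E(2,2)\asymp1.$$

So $E$ has bounded norm, and its trace and determinant are bounded below by positive absolute constants. It therefore lies in a fixed compact set of the kind in Lemma A.1. Since one cycle maps $\mathbb R^3$ into the last plane, $\|T^N\|\le1/4$ on $\mathbb R^3$ for some $N\lesssim t$. In particular the regressors span $\mathbb R^3$, and $\tau\lesssim t$.

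*The grouped cycle.* Within a composite group $x_j$ is constant and at least two of the planes are distinct. The joint update therefore projects onto the line through $x_j$. If $j$ forms a group by itself, then $c_j=0$, so $x_{j-1}\perp e_j$ by (A.5).

In either case, the update of the group beginning at $j$ sends $\hat x_{j-1}$ to $\langle\hat x_{j-1},\hat x_j\rangle\hat x_j$. Thus $\hat x_m$ is an eigenvector of $T'$, and by (A.6) its eigenvalue is

$$\prod_{j=1}^m\big(1-\tfrac12\|\Delta\hat x_j\|^2\big)\ge1-O(\omega/L).$$

This proves that $1-\rho(T')\lesssim1/(tL)$. ∎
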